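# How Much Can Correlation Among Irrelevant Predictors Hurt Forward Regression? A Sharp Bound for Exact Selection With Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Designs whose irrelevant predictors are correlated with one another are a standard stress test for Forward Regression (FR). This paper asks how much that correlation can lower the probability that FR, stopped at the noise level, returns exactly the true model. The irrelevant predictors are assumed jointly Gaussian given the relevant ones. The benchmark design keeps their conditional marginal laws and makes them conditionally independent. Let there be $n$ observations and $d\ge n$ predictors, of which $d_0$ are relevant. If the irrelevant predictors are independent of the relevant ones and the response, every correlation structure loses at most $O(\sqrt\tau\log(1/\tau))$, where $\tau=(d_0+\log d)/n\le1/2$. In general, given the relevant predictors and the response, let $\bar p$ be the largest probability that a single irrelevant predictor derails FR. The loss is then at most $e^{-1}\bar p\log(1/\bar p)+O(\bar p)$, plus a term that vanishes when $d_0\log^2d+\log^5d=o(n)$. The constant $e^{-1}$ is optimal as $\bar p\to0$. When $\bar p$ is not small, the loss can approach $1/4$.

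**INDEX TERMS** Forward regression, exact selection, least favorable design, Gaussian correlation inequality, high-dimensional setup.

## I. INTRODUCTION

In a high-dimensional regression, nearly all predictors are irrelevant. Their covariance matrix is therefore the largest unknown part of the design. It is useful to know how much the success of a selection method depends on it.

### A. BACKGROUND

Forward Regression (FR) repeatedly adds the predictor that most reduces the residual sum of squares (RSS). Wang (2009) established its screening property. Xie et al. (2020) proposed to stop FR once the RSS falls below $\sigma^2(n+2\sqrt{n\log n})$. Cai and Wang (2011) had used this threshold for Orthogonal Matching Pursuit (OMP).

Xie et al. simulated three designs. The third contains a group of irrelevant predictors that have correlation $0.95$ with one another and are independent of everything else. It gave their worst result: 61% correct fits, against 97% and 100% in the other two.

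### B. MOTIVATION

Their experiment raises a question. Can correlation *among the irrelevant predictors* make exact selection less likely, and if so, by how much?

The usual argument cannot decide this. Let $p_j$ be the probability that predictor $j$, on its own, displaces a relevant predictor at some step. Independent predictors all stay out with probability $\prod_j(1-p_j)$. Under correlation, the union bound gives only $1-\sum_jp_j$. The gap can approach $1/e$, and the bound is empty once $\sum_jp_j\ge1$.

We close this gap for the whole FR path, with Gaussian irrelevant predictors.

- Theorem 1 treats irrelevant predictors that are independent of the relevant ones and the response. Independence among them is asymptotically least favorable whenever $d\ge n$ and $d_0+\log d=o(n)$.
- Theorem 2 allows correlation with the relevant predictors, under stronger growth conditions. It bounds the loss in terms of $\max_jp_j$.
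- Theorem 3 shows that a loss does occur there, and that the leading term of Theorem 2 is exact.

Section II reviews earlier work. Section III proves the upper bounds. Section IV treats the grouped design and proves sharpness. Section V concludes.

## II. LITERATURE REVIEW OF CORRELATION IN FORWARD SELECTION

Consistency proofs for greedy selection, such as those of Zhang (2009) and Cai and Wang (2011), control the irrelevant predictors by a union bound. Finer results assume independent Gaussian predictors. Examples are the OMP analysis of Fletcher and Rangan (2012) and the study of the first spurious variable by Su (2018).

The closest observation we know is by Davies (2021). For a pure-noise response and fixed normalized predictors, he deduced from the Gaussian correlation inequality that correlation reduces the effective number of predictors. Fan, Shao and Zhou (2018) approximated the maximum spurious correlation under general covariance. Neither work compares entire FR paths in the presence of a signal.

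The classical comparison is due to Šidák (1967) and Khatri (1967). They proved that a centered Gaussian vector with given variances is least likely to lie in a symmetric box when its coordinates are independent. Šidák (1971) studied $t$ statistics with separate denominators. Royen (2014) proved the Gaussian correlation inequality for all symmetric convex sets, and Nakamura and Tsuji (2025) extended it to convex sets with Gaussian barycenter at the origin.

Mulgund (2026) used such a centered inequality to prove the Weak Simplex Conjecture. His extremal correlation matrix is the one in our Theorem 3. He also derived the case of one-dimensional factors from Royen's theorem by repeated self-convolution, a device that goes back to K. Ball. Our Lemma 1 borrows this device. We stop after finitely many convolutions and control the error by hypercontractivity.

These inequalities do not apply directly to FR. Each step divides by a different residual norm, and the denominator of one step shares coordinates with the numerators of later steps. The set of harmless columns is not convex. It is also not symmetric about the column's mean when irrelevant and relevant predictors are correlated.

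## III. LEAST FAVORABLE CORRELATION FOR THE STOPPED FR

### A. MODEL SETUP AND TECHNICAL CONDITIONS

Consider $y=X_T\beta_T+\varepsilon\in\mathbb R^n$, where $|T|=d_0\ge1$ and $n\ge d_0+2$. The $m=d-d_0$ irrelevant columns are $x_1,\dots,x_m$. The letter $C$ denotes an absolute constant that may change from line to line.

**Technical Conditions**

**(C1)** Gaussian irrelevant predictors. We have $x_j=X_Ta_j+\omega_j\xi_j$, with fixed $a_j\in\mathbb R^{d_0}$ and $\omega_j>0$. The matrix $(\xi_1,\dots,\xi_m)$ is independent of $(X_T,y)$ and has independent $N(0,\Sigma)$ rows. Here $\Sigma$ is any correlation matrix, possibly singular.

**(C2)** Nondegeneracy. Almost surely, $X_T$ has full column rank and all least squares coefficients of $y$ on $X_T$ are nonzero.

**(C3)** For Theorem 1 only: $a_j=0$ for all $j$, and $d\ge n$.

Conditions C1 and C2 cover every nonsingular centered Gaussian random design with independent continuous noise. We impose no eigenvalue, incoherence or signal-strength condition. The comparison changes only $\Sigma$, and the benchmark is $\Sigma=I$.

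### B. STOPPED FR ALGORITHM

**Algorithm 1** (Xie et al., 2020)

*Step 1.* Start from the empty model.

*Step 2.* Add the predictor that gives the smallest RSS, breaking ties by a fixed order.

*Step 3.* Repeat Step 2 until $\mathrm{RSS}\le\sigma^2(n+2\sqrt{n\log n})$. Return the current model $\hat S$.

Running Step 2 on the relevant predictors alone gives the *oracle path* $\emptyset=S_0\subset\dots\subset S_{d_0}=T$. Let $r_k$ be the residual of $S_k$, and put $g_k=\|r_k\|^2-\|r_{k+1}\|^2$. By C2, $g_k>0$.

A column *intrudes* if, for some $k<d_0$, adding it to $S_k$ lowers the RSS by more than $g_k$. Conditionally on $(X_T,y)$, define

$$p_j=P(x_j\text{ intrudes}),\qquad \bar p=\max_jp_j,\qquad \pi(\Sigma)=P(\text{no }x_j\text{ intrudes}).$$

The $p_j$ do not depend on $\Sigma$, and $\pi(I)=\prod_j(1-p_j)$. Let $\mathcal E$ be the event that the stopping rule, applied to the oracle path, stops exactly at step $d_0$. It depends only on $(X_T,y)$, so

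$$P_\Sigma(\hat S=T)=E[\mathbf 1_{\mathcal E}\,\pi(\Sigma)].\tag{1}$$

It therefore suffices to compare $\pi(\Sigma)$ with $\pi(I)$. For the rest of this section, $(X_T,y)$ is fixed.

FR ignores column scales, so we may take $\omega_j=1$. Choose a subspace $\mathcal H$ of dimension $d_0+1$ that contains $y$ and the columns of $X_T$. Put $\nu=n-d_0-1$. Let $z_j$ be the projection of $x_j$ on $\mathcal H$, and let $V_j=\|x_j-z_j\|^2$. By rotation invariance, $(V_j)$ is independent of $(z_j)$, and $V_j\sim\chi^2_\nu$.

Let $Q_k$ project $\mathcal H$ onto the orthogonal complement of the columns in $S_k$. Adding $x_j$ to $S_k$ lowers the RSS by $\langle z_j,r_k\rangle^2/(\|Q_kz_j\|^2+V_j)$. Hence

$$x_j\text{ intrudes}\iff\Psi(z_j)>V_j,\qquad \Psi(z)=\max_{0\le k<d_0}\Big\{\frac{\langle z,r_k\rangle^2}{g_k}-\|Q_kz\|^2\Big\}.\tag{2}$$

Since $V_j$ has a density, ties with irrelevant columns have probability zero, as used in (1).

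### C. MAIN RESULTS

Write $\gamma$ for the standard Gaussian measure, $\gamma(f)=\int f\,d\gamma$, and $G$ for a vector with law $\gamma$. Put $U_\rho f(u)=Ef(\rho u+\sqrt{1-\rho^2}\,G)$. We use five published results.

**(F1)** Royen (2014). Bounded even log-concave functions satisfy $\gamma(\prod_j f_j)\ge\prod_j\gamma(f_j)$. This follows from the inequality for two sets by the layer-cake formula and induction.

**(F2)** Nelson (1973). For a Borel set $A$, $a\ge1$ and $0\le\rho\le1$,
$$\gamma\big((U_\rho\mathbf 1_A)^a\big)\le\gamma(A)^{a/(1+(a-1)\rho^2)}.$$

**(F3)** Laurent and Massart (2000). Each of the events $\chi^2_D\ge D+2\sqrt{D\ell}+2\ell$ and $\chi^2_D\le D-2\sqrt{D\ell}$ has probability at most $e^{-\ell}$.

**(F4)** Chernozhukov et al. (2022). Take $\nu$ i.i.d. centered vectors in $\mathbb R^m$, $m\ge2$, whose coordinates have unit variance and sub-exponential norm at most $B$. Their normalized sum and the centered Gaussian vector with the same covariance give every rectangle probabilities that differ by at most $C_B(\log^5(m\nu)/\nu)^{1/4}$.

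**(F5)** Nazarov's inequality; see Chernozhukov et al. (2017). If $Y\in\mathbb R^m$ is centered Gaussian with unit variances, $u\in\mathbb R^m$ and $b>0$, then
$$P(Y\le u+b\mathbf 1)-P(Y\le u)\le b(\sqrt{2\log m}+2).$$

The proofs need three lemmas. The first removes the symmetry assumption from F1.

**Lemma 1:** Let $K_1,\dots,K_m$ be arbitrary closed convex sets. Put $p_j=1-\gamma(K_j)$ and $\lambda=\sum_jp_j$, and suppose $p_j\le\bar p\le1$ for all $j$. Then

$$\gamma\Big(\bigcap_jK_j\Big)\ge e^{-\lambda}-C\sum_jp_j^{7/4},\tag{3}$$

$$\gamma\Big(\bigcap_jK_j\Big)\ge e^{-\lambda}-e^{-1}\bar p\log(1/\bar p)-C\bar p.\tag{4}$$

**Proof of Lemma 1:** For a log-concave $f$ with values in $[0,1]$, define

$$\mathcal Df(u)=E\Big[f\Big(\frac{u+G}{\sqrt2}\Big)f\Big(\frac{u-G}{\sqrt2}\Big)\Big].$$

The operator $\mathcal D$ is monotone, and it preserves log-concavity by Prékopa's theorem. It also satisfies

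$$\gamma(\mathcal Df)=\gamma(f)^2,\qquad \mathcal D\Big(\prod_jf_j\Big)\ge\prod_j\mathcal Df_j,\qquad 1-\mathcal Df\le2U_{1/\sqrt2}(1-f).$$

The first relation is rotation invariance. The second is F1, because for fixed $u$ the integrand is even and log-concave in $G$. The third follows from $1-ab\le(1-a)+(1-b)$.

Let $N=2^r\ge2$, $F_j=\mathcal D^r\mathbf 1_{K_j}$ and $u_j=1-F_j$. Iterating the three relations and applying Jensen's inequality gives

$$\gamma\Big(\bigcap_jK_j\Big)\ge\gamma\Big(\prod_jF_j\Big)^{1/N}\ge\gamma\Big(\prod_jF_j^{1/N}\Big),$$

together with $\gamma(u_j)=1-(1-p_j)^N$ and $u_j\le NU_{N^{-1/2}}\mathbf 1_{K_j^c}$. Put $t_j=p_j^{3N/(N+2)}$. Bonferroni's inequality and F2 yield

$$\gamma(u_j)\le Np_j-\tbinom N2p_j^2+\tbinom N3p_j^3,\qquad \gamma(u_j^2)\le N^2p_j^{2N/(N+1)},\qquad\gamma(u_j^3)\le N^3t_j.$$

By Markov's inequality, replacing every $u_j$ by $\min(u_j,1/2)$ raises $\gamma(\prod_jF_j^{1/N})$ by at most $8N^3\sum_jt_j$. On $[0,1/2]$ we have $-\log(1-u)\le u+u^2/2+u^3$. Jensen's inequality for the exponential therefore gives

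$$\gamma\Big(\bigcap_jK_j\Big)\ge\exp\Big\{-\sum_j(p_j+e_j+2N^2t_j)\Big\}-8N^3\sum_jt_j,$$

where $e_j=\tfrac12p_j^2+\tfrac N2\big(p_j^{2N/(N+1)}-p_j^2\big)$. Consequently,

$$\gamma\Big(\bigcap_jK_j\Big)\ge e^{-\lambda}-e^{-\lambda}\sum_je_j-10N^3\sum_jt_j.\tag{5}$$

Taking $N=8$ proves (3).

For (4), put $L=\log(1/\bar p)$. The claim is trivial if $L<2$. It is also trivial if $\lambda>L$, since then $e^{-\lambda}<\bar p$. Otherwise choose $L^2\le N<2L^2$, and put $\kappa=2/(N+1)$.

The function $x^{1-\kappa}-x$ increases on $[0,1/4]$, and $\kappa L\le1$. Using $e^x-1\le x+x^2$ on $[0,1]$, we obtain

$$e_j\le p_j\bar p\Big\{\frac12+\frac N2(e^{\kappa L}-1)\Big\}\le p_j\bar p\,(L+3).$$

Also $t_j\le p_j\bar p^{\,2}e^{6L/(N+2)}\le e^3p_j\bar p^{\,2}$. The two error terms in (5) are thus at most $\lambda e^{-\lambda}\bar p(L+3)$ and $CL^7\bar p^{\,2}\le C\bar p$. Since $\lambda e^{-\lambda}\le e^{-1}$, (4) follows. ∎

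The second lemma makes $\Psi$ convex in a small part of the randomness. From now on, put

$$\ell=4\log\max(d,n),\qquad h=2\sqrt{(d_0+1)\ell}+2\ell .$$

**Lemma 2:** Fix $0<\delta\le1$. There is a continuous function $\tilde\Psi(w,\zeta)$ on $\mathcal H\times\mathcal H$, convex in $\zeta$, and a set $B\subset\mathcal H$ with $\gamma(B)\le2d_0e^{-\ell}$, such that

$$|\tilde\Psi(w,\zeta)-\Psi(w+\delta\zeta)|\le\delta^2h\qquad\text{for all }w\text{ and all }\zeta\notin B.$$

**Proof of Lemma 2:** Define

$$\tilde\Psi(w,\zeta)=\max_k\Big\{\frac{\langle w+\delta\zeta,r_k\rangle^2}{g_k}-\|Q_kw\|^2-2\delta\langle Q_kw,\zeta\rangle-\delta^2\operatorname{tr}Q_k\Big\}.$$

Each term is convex in $\zeta$. It differs from the corresponding term of $\Psi(w+\delta\zeta)$ by $\delta^2(\|Q_k\zeta\|^2-\operatorname{tr}Q_k)$. Apply F3 to each of the $d_0$ projections. ∎

**Lemma 3:** (a) Let $V\sim\chi^2_\nu$, $\ell\le\nu/36$ and $0\le b\le\sqrt{\nu\ell}$. For every real $u$,
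$$P(V<u+b)\le e^{3b\sqrt{\ell/\nu}}P(V<u)+e^{-\ell}.$$

(b) For a Borel set $A\subset\mathbb R^D$ and $\theta\ge0$,
$$P(\sqrt{1+\theta}\,G\in A)\le e^{\theta(\sqrt{D\ell}+\ell)+\theta^2D/4}\,\gamma(A)+e^{-\ell}.$$

**Proof of Lemma 3:** (a) The density $f$ of $V$ has $(\log f)'(v)=(\nu-2-v)/(2v)$. This is at most $3\sqrt{\ell/\nu}$ when $v\ge\nu-3\sqrt{\nu\ell}$. Hence $f(v)\le e^{3b\sqrt{\ell/\nu}}f(v-b)$ for $v\ge\nu-2\sqrt{\nu\ell}$. Integrate, and use F3 for smaller $v$.

(b) At the point $\sqrt{1+\theta}\,g$, the density of $\sqrt{1+\theta}\,G$ with respect to $\gamma$ is $\exp\{\frac\theta2\|g\|^2-\frac D2\log(1+\theta)\}$. Use F3 to bound $\|g\|^2$, and note that $\theta-\log(1+\theta)\le\theta^2/2$. ∎

**Theorem 1:** Assume C1–C3, and let $\tau=(d_0+\log d)/n\le1/2$. For every correlation matrix $\Sigma$,

$$\pi(\Sigma)\ge\pi(I)-C\sqrt\tau\log(1/\tau).$$

Consequently,

$$0\le P_I(\hat S=T)-\inf_\Sigma P_\Sigma(\hat S=T)\le C\sqrt\tau\log(1/\tau).$$

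The bound is uniform in the coefficients, the relevant columns and the noise. It tends to zero throughout the growth regime of Wang (2009) and Xie et al. (2020). It also does so when $d_0\log d$ is of order $n$, provided that both factors are $o(n)$.

**Proof of Theorem 1:** By enlarging $C$, we may assume that $\tau$ is below a small absolute constant. Since $\tau\ge1/n$, both $n$ and $d$ are then large. Moreover,

$$m\ge d/2,\quad \nu\ge n/2,\quad \ell\le\nu/36,\quad 2h\le\sqrt{\nu\ell},\quad h\sqrt{\ell/\nu}\le C\ell\sqrt\tau .$$

All $p_j$ equal one number $p$. If $mp>\log(1/\tau)$, then $\pi(I)\le\tau$ and there is nothing to prove. So assume $mp\le\log(1/\tau)$, which gives $p\le2d^{-1}\log d$. Set

$$\delta^2=\min\Big\{1,\frac{2\log(1/\tau)}{\log d}\Big\}.$$

**Step 1 (Conditional convexity).** Write $z_j=w_j+\delta\zeta_j$, where $w_j=\sqrt{1-\delta^2}\,\zeta_j'$. Here $(\zeta_j)$ and $(\zeta_j')$ are independent copies of $(z_j)$, independent of $(V_j)$. By (2) and Lemma 2,

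$$\pi(\Sigma)\ge P\big(\tilde\Psi(w_j,\zeta_j)\le V_j-\delta^2h\ \text{ for all }j\big)-2d^{-2}.$$

Condition on all $w_j$ and $V_j$. The $j$th event is then a closed convex set in the standard Gaussian vector that generates $(\zeta_j)$. It fails with a probability $q_j$ that depends only on $(w_j,V_j)$, so the $q_j$ are identically distributed. By (3) and Jensen's inequality,

$$\pi(\Sigma)\ge e^{-mEq_1}-CmEq_1^{7/4}-2d^{-2}.$$

Drop the index $1$ and put $q=P(\Psi(z)>V-2\delta^2h\mid w,V)$. Lemma 2 gives $q_1\le q+2d^{-3}$. Therefore

$$\pi(\Sigma)\ge e^{-mEq}-CmEq^{7/4}-Cd^{-2}.\tag{6}$$

**Step 2 (The mean of $q$).** Apply Lemma 3(a) given $z$, with $u=\Psi(z)$ and $b=2\delta^2h$. Since $\delta^2\ell\le8\log(1/\tau)$,

$$Eq\le(1+\alpha)p+d^{-4},\qquad\text{where }\alpha=C\sqrt\tau\log(1/\tau)\le1.\tag{7}$$

**Step 3 (The higher moment of $q$).** Let $\phi(v)=P(\Psi(z)>v-2\delta^2h)$, so that $E\phi(V)=Eq$. Given $V$, the variable $q$ equals $U_\rho\mathbf 1_A(\zeta')$, where $\rho^2=1-\delta^2$ and $\gamma(A)=\phi(V)$. By F2,

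$$E[q^{7/4}\mid V]\le\phi(V)^{1+\chi},\qquad\chi=\frac{3\delta^2}{7-3\delta^2}.\tag{8}$$

We now show that $\phi(V)$ is small. The median of $V$ is below $\nu$, so $P(\Psi(z)>\nu)\le2p$. With probability at least $1-d^{-4}$, we have $V\ge\nu-2\sqrt{\nu\ell}$. On that event,

$$V-2\delta^2h\ge\nu-3\sqrt{\nu\ell}\ge\frac{\nu}{1+\theta},\qquad\theta=6\sqrt{\ell/\nu}.$$

The function $\Psi$ is homogeneous of degree two. Lemma 3(b), with $D=d_0+1$ and $A=\{\Psi>\nu\}$, then gives

$$\phi(V)\le2p\,e^{C\ell\sqrt\tau}+d^{-4}\le d^{-4/5}.$$

If $\delta=1$, then $\chi=3/4$ and $\phi(V)^\chi\le d^{-3/5}\le\sqrt\tau$. If $\delta<1$, then $\chi\ge3\delta^2/7$ and $\phi(V)^\chi\le\tau^{24/35}\le\sqrt\tau$. In both cases, (8) yields

$$Eq^{7/4}\le\sqrt\tau\,Eq+d^{-4}.\tag{9}$$

**Step 4 (Conclusion).** We have $e^{-(1+\alpha)mp}\ge e^{-mp}-\alpha\ge\pi(I)-\alpha$. Substitute (7) and (9) into (6), and use $mp\le\log(1/\tau)$. This proves the first claim. The second follows from (1). ∎

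We next allow the irrelevant predictors to be correlated with the relevant ones.

**Theorem 2:** Assume C1 and C2, and suppose that

$$\Delta=\ell\sqrt{d_0/n}+(\ell^5/n)^{1/4}\le1/2.$$

For every correlation matrix $\Sigma$,

$$\pi(\Sigma)\ge\pi(I)-e^{-1}\bar p\log(1/\bar p)-C\bar p-C\Delta\log(1/\Delta).$$

By (1), the loss in $P(\hat S=T)$ is at most the expectation of the three error terms. Thus, when $\Delta\to0$, correlation can do lasting harm only if some irrelevant predictor is dangerous on its own. No bound on $\sum_jp_j$ is needed.

**Proof of Theorem 2:** The case $m=1$ is trivial. The assumption on $\Delta$ gives $\nu\ge n/2$ and $\ell\le n$.

**Step 1 (A convex Gaussian model).** Write $z_j=\mu_j+\zeta_j$ with $\mu_j=Ez_j$, and use Lemma 2 with $\delta=1$.

The vector $((V_j-\nu)/\sqrt{2\nu})_j$ is a normalized sum of $\nu$ i.i.d. vectors. Their coordinates have the law of $(\chi_1^2-1)/\sqrt2$, and their covariance matrix has entries $\Sigma_{jk}^2$. Let $Y$ be centered Gaussian with this covariance, independent of $(\zeta_j)$. Define

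$$K_j=\{\tilde\Psi(\mu_j,\zeta_j)\le\nu+\sqrt{2\nu}\,Y_j\}.$$

Fix a set $J$ of irrelevant indices and condition on $(\zeta_j)$. By (2), the event that no column in $J$ intrudes is a rectangle in $(V_j)$. By F4, replacing $V_j$ by $\nu+\sqrt{2\nu}\,Y_j$ changes its probability by at most $C(\ell^5/n)^{1/4}$.

Next replace $\Psi$ by $\tilde\Psi$. Outside an event of probability at most $2n^{-2}$, each endpoint of the rectangle in $Y$ moves by at most $h/\sqrt{2\nu}$. By F5, applied to $-Y$, the probability changes by at most $Ch\sqrt{\ell/n}\le C\Delta$. Hence, for every $\Sigma$ and $J$,

$$\Big|P(\text{no column in }J\text{ intrudes})-P\Big(\bigcap_{j\in J}K_j\Big)\Big|\le C\Delta.\tag{10}$$

**Step 2 (Comparison).** The numbers $\tilde p_j=P(K_j^c)$ do not depend on $\Sigma$. Taking $J=\{j\}$ in (10) gives $\tilde p_j\le\bar p+C\Delta$. Taking $\Sigma=I$ and all indices gives

$$\pi(I)\le\prod_j(1-\tilde p_j)+C\Delta\le e^{-\sum_j\tilde p_j}+C\Delta.$$

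Each $K_j$ is a closed convex set in the standard Gaussian vector that generates $(\zeta,Y)$. If $\bar p+C\Delta>1$, the theorem is trivial after enlarging its constant. Otherwise, apply (4) with the upper bound $\bar p+C\Delta$, and use (10) once more. The subadditivity of $x\log(1/x)$ gives the stated bound. ∎

## IV. ANALYSIS OF EXAMPLES

### A. SETUP

Both examples are treated analytically.

**Example 1 (Grouped Variables):** Assume C1 and C2 with all $a_j=0$. Let $\Sigma$ be block diagonal, with a constant nonnegative correlation inside each block. This includes Example 3 of Xie et al. (2020).

**Example 2 (Proxies):** Let $d_0=1$, $\sigma=1$ and $y=x_0+\varepsilon$, where $x_0$ and $\varepsilon$ are independent $N(0,I_n)$ vectors. Fix $m\ge2$ and $t>0$, and put $p=1-\Phi(t)$. The irrelevant columns are

$$x_j=x_0+\frac{2t}{\sqrt n}\,\xi_j,\qquad j=1,\dots,m.$$

All off-diagonal entries of $\Sigma$ equal $-1/(m-1)$.

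### B. RESULTS

In Example 1, the comparison holds with no error term. In a block of size $b$ and correlation $\rho$, write $\xi_j=\sqrt\rho\,u+\sqrt{1-\rho}\,u_j$ with independent standard Gaussian vectors. Given $u$, the columns avoid intrusion independently, with a common probability $f(u)$. Jensen's inequality gives $Ef(u)^b\ge(Ef(u))^b$.

The blocks are independent, so $\pi(\Sigma)\ge\pi(I)$ for every $n$. In particular, the correlation $0.95$ cannot explain the low rate of correct fits reported by Xie et al. Making that group independent would not raise the probability of a correct fit.

Example 2 behaves differently.

**Theorem 3:** In Example 2, as $n\to\infty$, we have $\Delta\to0$, $\bar p\to p$ in probability, and

$$P_I(\hat S=T)-P_\Sigma(\hat S=T)\to\Lambda(m,p).$$

The limit satisfies $\Lambda(2,p)=p^2$ and

$$\Lambda(\lfloor1/p\rfloor,p)=(e^{-1}+o(1))\,p\log(1/p)\qquad\text{as }p\to0.$$

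Thus the constant $e^{-1}$ in Theorem 2 is optimal. With $m=2$ and $p$ close to $1/2$, correlation lowers the limiting probability of a correct fit from about $1/4$ to about $0$.

**Proof of Theorem 3:**

**Step 1 (The limit).** Choose orthonormal $e_1,e_2$ with $x_0=\|x_0\|e_1$ and $y=\|y\|(\cos\vartheta\,e_1+\sin\vartheta\,e_2)$, where $\sin\vartheta>0$. In probability, $\|x_0\|/\sqrt n\to1$ and $\tan\vartheta\to1$. Put

$$\omega=\frac{2t}{\sqrt n},\quad A_j=\langle x_j,e_1\rangle,\quad Z_j=\langle\xi_j,e_2\rangle,\quad W_j=\|\xi_j\|^2-\langle\xi_j,e_1\rangle^2.$$

Column $j$ intrudes exactly when $(A_j+\omega Z_j\tan\vartheta)^2>A_j^2+\omega^2W_j$. Equivalently,

$$2A_jZ_j\tan\vartheta+\omega Z_j^2\tan^2\vartheta>\omega W_j.$$

Divide by $2\sqrt n$. The left side is $Z_j+o_P(1)$, and the right side is $t+o_P(1)$. Given $(x_0,y)$, the vector $Z$ has law $N(0,\Sigma)$. Hence $\bar p\to p$ and $\pi(\Sigma)\to P(\max_jZ_j\le t)$ in probability.

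Also $P(\mathcal E)\to1$, because $\|y\|^2/n\to2$ and $\|r_1\|^2\sim\chi^2_{n-1}$. By (1),

$$\Lambda(m,p)=(1-p)^m-P(\max_jZ_j\le t).$$

For $m=2$ we have $Z_2=-Z_1$, so $\Lambda=(1-p)^2-(1-2p)=p^2$.

**Step 2 (Small $p$).** Let $m=\lfloor1/p\rfloor$. The upper bound on $\Lambda$ follows from (4).

For the lower bound, give $Z$ a common correlation $\rho\in(-1/(m-1),0)$. The identity of Plackett (1954) states that

$$\frac{d}{d\rho}P_\rho(\max_jZ_j\le t)=\binom m2\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\;P_\rho\big(\max_{j\ge3}Z_j\le t\mid Z_1=Z_2=t\big).$$

Under this conditioning, each $Z_j$ with $j\ge3$ has mean $2\rho t/(1+\rho)\le0$ and variance at most one. It therefore exceeds $t$ with probability at most $p$. Since $mp\le1$, (4) shows that the conditional probability is at least $e^{-1}-o(1)$, uniformly in $\rho$.

Let $\varphi$ be the standard normal density. Integrating over $\rho$ gives

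$$\Lambda\ge\frac m2\,\varphi(t)^2e^{-t^2/(m-2)}\,(e^{-1}-o(1)).$$

As $p\to0$, we have $m\sim1/p$, $t^2/m\to0$ and $\varphi(t)^2\sim2p^2\log(1/p)$. This gives the matching lower bound. ∎

## V. CONCLUDING REMARKS

We have bounded the harm that correlation among Gaussian irrelevant predictors can do to exact selection by FR. When these predictors are independent of the relevant ones and the response, the harm vanishes if $d\ge n$ and $d_0+\log d=o(n)$. Calculations for independent irrelevant predictors then give asymptotically valid worst-case guarantees. In general, under the growth conditions of Theorem 2, the worst-case harm has leading term $e^{-1}\bar p\log(1/\bar p)$ for small $\bar p$.

Theorems 1 and 2 use only the form of (2). They therefore hold for any stopping rule that depends only on the RSS values of the models visited so far. They also hold for OMP with normalized columns, for which every $Q_k$ is the identity on $\mathcal H$.

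Several questions remain. We have not shown that the finite-sample error terms are optimal. In particular, we do not know whether the error in Theorem 1 can be removed for the whole path and every $\Sigma$. Our comparison also ends at the first false selection, so it does not cover the probability that $\hat S\supset T$. Non-Gaussian irrelevant predictors would need a substitute for F1.
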